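\documentclass[10pt]{article}

\usepackage{geometry}
\usepackage{enumerate}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\prob}{prob}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the characterization of symmetric equilibria in Poisson-picking pools with two processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a Poisson-picking pool, each agent stakes one unit on one of several independent Poisson processes, and those whose process has the most events share the stakes. For two processes and at least three agents, a theorem of Molina says that in a symmetric Nash equilibrium everyone picks the favorite if the odds are lopsided enough, and that otherwise the mixing probability is a root of odd multiplicity of an explicit polynomial. We give a short, self-contained proof. Instead of dividing the pool, we pass it along a randomly ordered line of agents. This exhibits the polynomial as a difference of two geometric sums, one decreasing and one increasing, from which the theorem can be read off. In the same setting, the argument shows that the root is simple, and that the symmetric equilibrium is unique and varies continuously and monotonically with the odds, as Molina conjectured.
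\end{abstract}

\section{Introduction}

In a \textbf{winners-take-all} bet, the value of being right depends on how many other people are wrong. Consider the following example:

\begin{quote}
Each of $n$ coworkers puts a coin in a jar and secretly names one of two teams. Those who named the team that scores more share the jar equally. If the teams tie, or if nobody is right, the coins are returned.
\end{quote}

\noindent Molina \cite{Mol19} studies this game with scores given by independent Poisson variables. His main theorem \cite[Theorem 7]{Mol19} describes its symmetric Nash equilibria for $n \geq 3$ in terms of the odds $c$ of the first team winning rather than losing. If $c \leq 1/(n-1)$ or $c \geq n-1$, everyone names the favorite. Otherwise, the probability of naming the first team is a root of odd multiplicity of a certain polynomial, which is given as a binomial sum.

The original proof expands the payoff over all profiles of choices, differentiates it and regroups the terms. It then uses a separate analysis of pure strategies and Nash's existence theorem. For the multiplicity it appeals to higher derivatives of the payoff, without giving details.

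Our proof rests on another way of paying out the jar when the teams do not tie:

\begin{quote}
The coworkers line up in random order and pass the jar along. The first one who is right keeps it. If it reaches the last person in line, that person keeps it, right or wrong.
\end{quote}

\noindent Expected winnings are unchanged. But now a person's guess matters only when she is not last and everyone ahead of her is wrong. If the others are wrong independently with probability $t$, being right is therefore worth
\begin{equation}
\label{eq:g}
g(t) = 1 + t + \cdots + t^{n-2}.
\end{equation}
It follows that Molina's polynomial is $c\,g(1-x) - g(x)$. For $n \geq 3$ this has negative derivative on $[0,1]$, which settles existence, uniqueness, the thresholds and the multiplicity together.

Breaking ties by a random order is a standard device. It corresponds, for instance, to the integral formula for ties used in \cite[Section 4]{BG26}, and asking when an agent in a random line is pivotal is familiar from the Shapley value \cite{Sha53}. Beyond \cite{Mol19}, the closest work we know of is the following:

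\begin{enumerate}[(a)]

\item Boix-Adser\`a, Edelman and Jayanti \cite[Section 3]{BEJ20} compute the gain from competing on one battlefield of the Boolean Colonel Blotto game. Up to scale this is the quantity \eqref{eq:g}. They obtain it as a quotient, by solving an equation that comes from symmetry and the constant sum of payoffs.

\item Alpern and Broom \cite[Theorem 1]{AB26} prove uniqueness and monotonicity of the symmetric equilibrium in a search game where play continues if nobody is right. They evaluate a binomial sum, differentiate, and then expand the resulting quotients into the geometric sums \eqref{eq:g} to see that they are monotone.

\item Pe\~na, Lehmann and N\"oldeke \cite{PLN14} analyze symmetric games with two actions by writing the gain from switching actions in Bernstein form. The variation-diminishing property of that form offers another route to uniqueness in our game.

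\item Frongillo, Hsu, Monroe and Thilagar \cite{FHMT26} study position-optimization games. These include the pool with two processes, once ties are discarded and payoffs are rescaled. Their Lemma 10 gives the same threshold for a pure equilibrium. Their Theorem 5, which builds on N\'u\~nez and Scarsini \cite{NS17}, gives the limit of symmetric equilibria as $n$ grows, with a rate.

\end{enumerate}

We thus claim no priority for the formula \eqref{eq:g}, or for uniqueness and its consequences. Our contribution is the proof. The geometric sum comes from a single count, which already includes the refunds and the cases $t=0$ and $t=1$. There is no binomial sum to evaluate, no quotient to expand, and no appeal to a theorem on fixed points or on roots of polynomials in Bernstein form. Binomial coefficients appear only in order to match the original statement.

Section \ref{sec:model} defines the game. The proof of the main theorem consists of the count in Section \ref{sec:adjusting} and the argument in Section \ref{sec:twoprocesses}, where we also deduce \cite[Conjecture 10]{Mol19}. Section \ref{sec:twoagents}, which is independent of the rest, covers the companion result for two agents.

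\section{Model definition}
\label{sec:model}

Both definitions are due to Molina \cite{Mol19}.

\begin{definition}
Let $n, m \geq 2$, and let $X$ be a random ranking of the options $1, \ldots, m$, with ties allowed. In the \textbf{winners-take-all pool} $(n,m,X)$, each of $n$ agents pays one unit and picks an option before $X$ is drawn. An agent wins if no agent picked an option ranked strictly above hers. The winners divide the $n$ units equally, and an agent's payoff is the amount she receives minus $1$.
\end{definition}

\begin{definition}
A \textbf{Poisson-picking pool} is a winners-take-all pool whose options, called processes, are ranked in decreasing order of independent Poisson variables $Y_1, \ldots, Y_m$ with rates $\lambda_1, \ldots, \lambda_m > 0$.
\end{definition}

Agents randomize independently of each other and of $X$. A symmetric Nash equilibrium is a mixed strategy that maximizes an agent's expected payoff when all the other agents use it.

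When $m=2$, we identify a strategy with the probability $x$ of picking option $1$. We write $p$ for the probability that option $1$ is ranked strictly above option $2$, and $q$ for the probability of the reverse. In a Poisson-picking pool, $p = \prob(Y_1 > Y_2)$ and $q = \prob(Y_1 < Y_2)$ are both positive.

\section{Analytical study}

\subsection{Responding to a common strategy of the other agents}
\label{sec:adjusting}

\begin{lemma}
\label{lem:line}
Consider a winners-take-all pool $(n,2,X)$ in which every agent other than $i$ picks option $1$ with probability $x \in [0,1]$. With $g$ as in \eqref{eq:g}, the expected gain of agent $i$ from picking option $1$ rather than option $2$ is
\[
p\, g(1-x) - q\, g(x).
\]
\end{lemma}

\begin{proof}
If the options tie, the choice of agent $i$ has no effect. Otherwise, condition on which option is ranked first, and call an agent \emph{right} if she picked it and \emph{wrong} if not. The other agents are wrong independently with probability $t$, where $t = 1-x$ if option $1$ is first and $t=x$ if option $2$ is first.

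Line up the agents in an independent, uniformly random order, and give the whole pool to the first agent who is either right or last in line. For any fixed choices, the recipient is uniform among the right agents if there are any, and uniform among all agents otherwise. So expected payoffs are the same as in the original game.

Under this rule, the choice of agent $i$ affects her payoff exactly when she is not last and everyone ahead of her is wrong. In that case, being right earns her $n$ units more than being wrong. The number $j$ of agents ahead of her is uniform on $\{0, \ldots, n-1\}$, so her expected gain from being right is
\[
n \sum_{j=0}^{n-2} \frac{1}{n}\, t^j = g(t).
\]
Option $1$ is the right one with probability $p$, and option $2$ with probability $q$. This gives the formula.
\end{proof}

At $x=1$ the gain is $p - (n-1)q$. Its sign gives the best response to opponents who all pick option $1$, as in \cite[Theorems 3 and 4]{Mol19}.

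\subsection{Nash equilibria}

\subsubsection{Two agents}
\label{sec:twoagents}

For completeness we include \cite[Theorem 6]{Mol19}. The payoff formula below is Molina's, and a standard coupling supplies the comparison between rates.

\begin{theorem}
In a Poisson-picking pool with two agents, the best responses to any strategy are exactly the mixtures of processes with the highest rate.
\end{theorem}

\begin{proof}
Picking $j$ against $k$ has expected payoff $E[\sgn(Y_j - Y_k)] = E[\sgn(Y_j - Z)]$, where $Z$ is a copy of $Y_k$ independent of everything else. (For $j=k$, both sides are $0$.) Raising the rate of $Y_j$ amounts to adding an independent Poisson variable $N$ to it. This never lowers $\sgn(Y_j - Z)$, and raises it on the event $Y_j = Z = 0 < N$, which has positive probability. Against every $k$, the expected payoff is thus a strictly increasing function of the rate picked.
\end{proof}

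\subsubsection{Two processes, at least three agents}
\label{sec:twoprocesses}

We now prove the main theorem. The statement contains \cite[Theorem 7]{Mol19}, and adds that the equilibrium in case (ii) is unique and that its odd multiplicity is in fact $1$.

\begin{theorem}
\label{thm:main}
Consider a Poisson-picking pool with two processes and $n \geq 3$ agents. Let $c = p/q$, and let
\begin{align*}
F(x) = {} & \sum_{k=1}^{n-2} \binom{n-1}{k} x^k (1-x)^{n-1-k} \left( \frac{cn}{k+1} - \frac{n}{n-k} \right) \\
& + (1-x)^{n-1} \bigl( c(n-1) - 1 \bigr) + x^{n-1} \bigl( c - (n-1) \bigr).
\end{align*}
There is exactly one symmetric Nash equilibrium.
\begin{enumerate}[(i)]
\item If $c \leq \frac{1}{n-1}$ or $c \geq n-1$, it is to pick the process with the higher rate.
\item If $\frac{1}{n-1} < c < n-1$, it is the only root of $F$ in $[0,1]$. This root lies in $(0,1)$ and has multiplicity $1$.
\end{enumerate}
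\end{theorem}

\begin{proof}
If exactly $k$ of the other agents pick process $1$, the expected gain from picking $1$ rather than $2$ is $p(n-1) - q$ for $k=0$, is $p - q(n-1)$ for $k = n-1$, and is $\frac{pn}{k+1} - \frac{qn}{n-k}$ in between. Averaging over $k$, the gain against the common strategy $x$ is $qF(x)$, term by term. By Lemma \ref{lem:line},
\begin{equation}
\label{eq:F}
F(x) = c\, g(1-x) - g(x)
\end{equation}
on $[0,1]$, and hence as polynomials. Since $n \geq 3$, we have $g' \geq 1$ on $[0,1]$. Therefore
\[
F' < 0 \text{ on } [0,1], \qquad F(0) = c(n-1) - 1, \qquad F(1) = c - (n-1).
\]

A strategy $x$ is a best response to itself exactly when $F(x) = 0$, or $x=0$ and $F(0) \leq 0$, or $x=1$ and $F(1) \geq 0$. If $c \leq \frac{1}{n-1}$, then $F(0) \leq 0$ and $F < 0$ on $(0,1]$, so the only equilibrium is $x=0$. If $c \geq n-1$, then $F(1) \geq 0$ and $F > 0$ on $[0,1)$, so the only equilibrium is $x=1$. Otherwise $F(0) > 0 > F(1)$, and the only equilibrium is the unique root of $F$ in $(0,1)$, which is simple because $F'<0$.

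It remains to see that the process picked in (i) has the higher rate. For integers $a > b \geq 0$,
\[
\prob(Y_1 = a, Y_2 = b) = (\lambda_1/\lambda_2)^{a-b} \prob(Y_1 = b, Y_2 = a).
\]
Summing over these pairs shows that $p-q$, and hence $c-1$, has the sign of $\lambda_1 - \lambda_2$.
\end{proof}

For $n=3$ and $n=4$, formula \eqref{eq:F} reads $(2c-1) - (c+1)x$ and $(c-1)x^2 - (3c+1)x + (3c-1)$. These are the polynomials obtained with software in \cite[Corollaries 8 and 9]{Mol19}. The next corollary, together with Theorem \ref{thm:main}, proves \cite[Conjecture 10]{Mol19}.

\begin{corollary}
In a Poisson-picking pool with two processes and $n \geq 3$ agents, the symmetric equilibrium $x$ is a continuous and strictly increasing function of $c$ on the interval $\frac{1}{n-1} \leq c \leq n-1$.
\end{corollary}

\begin{proof}
On this interval the equilibrium satisfies $F(x)=0$, that is, $c = g(x)/g(1-x)$. The right-hand side is a continuous, strictly increasing bijection from $[0,1]$ to $[\frac{1}{n-1}, n-1]$, so its inverse is continuous and strictly increasing.
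\end{proof}

The Poisson distribution was needed only to identify the favorite by its rate. We therefore also recover the version for general pools, \cite[Theorem 11]{Mol19}.

\begin{theorem}
Theorem \ref{thm:main} holds for every winners-take-all pool $(n,2,X)$ with $n \geq 3$ and $q>0$, if the process with the higher rate is replaced by the option more likely to be ranked first.
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:main} applies unchanged up to its last paragraph, including when $c=0$. Counting ties, options $1$ and $2$ are ranked first with probabilities $1-q$ and $1-p$. Their difference is $p-q$, which has the sign of $c-1$.
\end{proof}

The condition $q>0$ is needed for $c$ to be defined. If $q = 0 < p$, one can exchange the labels of the options. If $p=q=0$, all payoffs are $0$ and every strategy is an equilibrium.

\section{Discussion}

The random line also explains the diminishing effect of additional agents observed in \cite{Mol19}. With two options, going from $n$ to $n+1$ agents adds just the term $t^{n-1}$ to the value of being right. For fixed $c>0$ and $x \in (0,1)$, formula \eqref{eq:F} gives $F(x) \to c/x - 1/(1-x)$ as $n \to \infty$. This limit is positive for $x < c/(1+c)$ and negative for $x > c/(1+c)$. Since $F$ is decreasing, the symmetric equilibrium tends to $c/(1+c) = p/(p+q)$. This is the value anticipated in \cite[Section 4]{Mol19}, and is a special case of the convergence proved in \cite{FHMT26}.

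Our count relies on there being only one way to be wrong. With three or more options, an agent who misses the best option may still beat some of the others, and her payoff depends on more of the ranking. We have not treated pools with at least three options and at least three agents, and our uniqueness statements concern only symmetric equilibria.

\begin{thebibliography}{FHMT26}

\bibitem[AB26]{AB26}
Steve Alpern and Mark Broom.
\newblock Competitive search with a faulty satnav (GPS): When probability matching is rational.
\newblock {\em arXiv preprint 2605.19440}, 2026.

\bibitem[BEJ20]{BEJ20}
Enric Boix-Adser\`a, Benjamin~L. Edelman, and Siddhartha Jayanti.
\newblock The multiplayer Colonel Blotto game.
\newblock {\em arXiv preprint 2002.05240}, 2020.

\bibitem[BG26]{BG26}
Martin Bichler and Abheek Ghosh.
\newblock The complexity of discrete Colonel Blotto games.
\newblock {\em arXiv preprint 2612.00487}, 2026.

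\bibitem[FHMT26]{FHMT26}
Rafael Frongillo, Melody Hsu, Mary Monroe, and Anish Thilagar.
\newblock Equilibria in large position-optimization games.
\newblock {\em arXiv preprint 2602.15225}, 2026.

\bibitem[Mol19]{Mol19}
Abel Molina.
\newblock Analysis of a Poisson-picking symmetric winners-take-all game with randomized payoffs.
\newblock {\em arXiv preprint 1906.03618}, 2019.

\bibitem[NS17]{NS17}
Mat\'ias N\'u\~nez and Marco Scarsini.
\newblock Large spatial competition.
\newblock In {\em Spatial Interaction Models}. Springer, 2017.

\bibitem[PLN14]{PLN14}
Jorge Pe\~na, Laurent Lehmann, and Georg N\"oldeke.
\newblock Gains from switching and evolutionary stability in multi-player matrix games.
\newblock {\em Journal of Theoretical Biology}, 346:23--33, 2014. arXiv:1310.0498.

\bibitem[Sha53]{Sha53}
Lloyd~S. Shapley.
\newblock A value for $n$-person games.
\newblock In {\em Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

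\end{thebibliography}

\end{document}
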